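\documentclass[preprint,authoryear,11pt]{elsarticle}

\usepackage{amsthm,amsmath,amssymb,mathrsfs}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\FIM}{\mathscr{I}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ueff}{\mathrm{ueff}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\begin{frontmatter}

\title{Ultimate efficiency of designs for diffusions with unspecified volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

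\begin{abstract}
For a multivariate process $\dif X=f_\theta(t,X)\dif t+\sigma(t,X)\dif W$ with an unknown function $\sigma$, we find the efficient information about $\theta$ of every finite sampling design, for generic smooth $\sigma$. All of it comes from the linear combinations of coordinates whose drift is of Ornstein-Uhlenbeck form. If there are none, as for a scalar autonomous equation with a non-affine drift, then every fixed design has ultimate efficiency zero, however many points it has. No estimator based on $N$ subjects is then uniformly $\sqrt N$-consistent on any open set of models. In contrast, drawing just one of the $n$ sampling times at random gives efficiency $1-O(1/n)$, and we find the best constant over all randomised designs. In the Gompertz growth model the minimax error from $M$ measurements is of order $M^{-1/3}$ under a common schedule and at most of order $M^{-1/2}$ under randomisation.
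\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider $N$ independent subjects, each described by a $d$-dimensional diffusion
\begin{equation}\label{eq:model}
\dif X(t)=f_\theta(t,X(t))\dif t+\sigma(t,X(t))\dif W(t),\qquad X(0)=X_0\ \text{known},
\end{equation}
and measured at the times of a design $\tau$ from
\[
\cT_n=\{(t_1,\ldots,t_n):0<t_1<\cdots<t_n\le T\}.
\]
A \emph{randomised design} is a probability measure $\xi$ on $\cT_n$, from which each subject receives a schedule independently of everything else. The parameter of interest is $\theta\in\R^m$. The volatility $a=\sigma\sigma\T$ is an unknown function of time and state.

The ultimate efficiency of a design compares its information with that of the whole trajectory \citep{Pazman}. \citet{Lacko} developed this criterion for scalar linear equations whose volatility depends on time and on one unknown number, and showed that the cost of this number disappears as the design becomes dense. He also remarked that the drift usually comes from the science of the problem, whereas the form of the volatility may be a choice of convenience. This raises the question of how much of the efficiency of a design remains when that choice is not made.

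For fixed designs the answer is in Section~\ref{sec:fixed}. For generic $a$, what remains is exactly the information in the conditional means of the Ornstein-Uhlenbeck component of the process. A nonlinear drift typically has no such component, and then every fixed design has efficiency zero. So has every finitely supported $\xi$, unlike in classical design theory, where finitely supported measures suffice by Carath\'eodory's theorem. In Section~\ref{sec:random} we show that one random sampling time repairs the defect, and we find asymptotically optimal randomised designs. Section~\ref{sec:gompertz} measures the effect in the tumour growth model studied by Lacko.

Earlier work falls into two groups. In the first the volatility is known or parametric. Asymptotically optimal designs for regression with correlated errors go back to \citet{SY}. The information lost by sampling a scalar diffusion was expanded by \citet{DF} and \citet{AM}, and \citet{JH} compute sampling times by dynamic programming.

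In the second group the volatility is nonparametric. Under an affine drift the conditional mean does not involve the volatility. This fact was used by \citet{AS}, and the optimal estimating functions built on conditional means are those of \citet{BS}. Our main theorem is a converse: for generic $a$, no other function of a transition is orthogonal to the volatility scores. For nonlinear drifts, \citet{HS} obtained moment conditions and \citet{Kristensen} obtained estimators with the parametric rate. Both rely on stationarity and on a volatility that does not change with time. Linear equations with unknown time-dependent coefficients and sparse observations are treated by \citet{AHO}.

Two ideas are borrowed. That random times turn the generator into exact moment conditions is the idea of \citet{DG}. Our genericity argument is modelled on the theorem of finite-dimensional control theory that generic controls are nonsingular \citep{Sontag}. Here the control is the volatility and the state is the transition kernel.

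We make the following \emph{assumptions}. The drift is $f_\theta(t,x)=B_\theta(t)x+b_\theta(t,x)$, where $B$ and $b$ are smooth in all arguments and $b$ is bounded together with all its derivatives, locally uniformly in $\theta$. Let $\cS$ be the Fr\'echet space of smooth symmetric matrix functions $\eta$ on $[0,T]\times\R^d$ with finite seminorms
\[
\sup_{t,x}\,(1+|x|)^{|\alpha|}\,|\partial_t^k\partial_x^\alpha\eta(t,x)|,\qquad k\ge0,\ |\alpha|\ge0 .
\]
The volatility ranges over the open set $\cA\subset\cS$ of uniformly positive definite elements, and we take $\sigma=a^{1/2}$.

As for \emph{notation}, all information matrices are local at a value $\theta^*$. We write $f=f_{\theta^*}$, and $\dot f$ is the $d\times m$ matrix $\partial f_\theta/\partial\theta\T$ at $\theta^*$. We put $t_0=0$, $A:B=\tr(A\T B)$ and $|A|^2=A:A$. The generator is $L=f\cdot\nabla+\frac12a:\nabla^2$, the transition operators are $P_{s,t}$, and their densities are $p(s,x;t,y)$. The Loewner order is denoted by $\preceq$. Constants $C,c>0$ may change from line to line.

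\section{Semiparametric model for observations}\label{sec:model}

Let $\Xi'=B_{\theta^*}\Xi$ with $\Xi(0)=I$. Replacing $X(t)$ by $\Xi(t)^{-1}X(t)$ acts on volatilities as an automorphism of $\cS$, and leaves the statements of our theorems unchanged. In the proofs we therefore assume that \emph{$f$ and all its $x$-derivatives are bounded}. In these coordinates $\nabla\dot f$ is bounded, and all derivatives of $f$ and $\dot f$ grow at most polynomially.

By Girsanov's theorem the score and the information of the whole trajectory are
\[
S=\int_0^T g\T\sigma\,\dif W,\qquad g=a^{-1}\dot f,\qquad
\FIM_\infty=\int_0^T\E[\dot f\T a^{-1}\dot f]\,\dif t ,
\]
with integrands evaluated at $(t,X(t))$. We assume that $\FIM_\infty$ is nonsingular. The score of a statistic is the conditional expectation of the full score \citep[Section 25.5]{vdV}, so the drift score of a design is $S_\tau=\E[S\mid X(t_1),\ldots,X(t_n)]$.

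To define volatility scores, perturb $(a,f)$ to $(a+\varepsilon\eta,f+\varepsilon\beta)$. Call a family of continuous quadruples $(a,f,\eta,\beta)$ \emph{bounded} if, uniformly over the family, $a$ is elliptic, $a$ and $\eta$ are Lipschitz in $t$, and the $x$-derivatives of each order $\ge0$ of all four functions are bounded.

\begin{lemma}\label{lem:score}
Fix $s<s'$. Let $p_\varepsilon(x,y)$ be the perturbed transition density from $s$ to $s'$, and let $p=p_0$ and $\dot p=\partial_\varepsilon p_\varepsilon|_{\varepsilon=0}$. Uniformly over a bounded family and small $\varepsilon$,
\begin{equation}\label{eq:dom}
p_\varepsilon+(\partial_\varepsilon p_\varepsilon)^2/p_\varepsilon\le C\e^{-c|x-y|^2}.
\end{equation}
If quadruples in a bounded family converge locally uniformly, then $\sqrt p$ and $\dot p/\sqrt p$ converge pointwise.
\end{lemma}

\begin{proof}
Let $A=\beta\cdot\nabla+\frac12\eta:\nabla^2$, and let $u_\varepsilon$ solve $(\partial_t+L+\varepsilon A)u_\varepsilon=0$ with given smooth, compactly supported terminal data. The divided differences $v_j=u[\varepsilon_0,\ldots,\varepsilon_j]$ satisfy
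\[
(\partial_t+L+\varepsilon_jA)v_j+Av_{j-1}=0,\qquad 0\le j\le3,\quad v_{-1}=0,
\]
with zero terminal data for $j\ge1$. This triangular system is uniformly parabolic in the sense of Petrovskii, so its fundamental matrix has a Gaussian bound \citep[Chapter 9]{Friedman}. Hence the divided differences of $p_\varepsilon$ up to order three are at most $C\e^{-c|x-y|^2}$ in modulus. It follows that $p_\varepsilon$ is $C^2$ in $\varepsilon$, with a bound of the same form for two derivatives.

Let $\Gamma$ be a large multiple of this bound. Taylor's formula with the steps $\pm(p_\varepsilon/\Gamma)^{1/2}$ and the positivity of the densities give $|\partial_\varepsilon p_\varepsilon|\le\frac32(\Gamma p_\varepsilon)^{1/2}$. This proves \eqref{eq:dom}.

If the coefficients converge, then the laws of the diffusions converge weakly. The densities are equicontinuous in $y$ by interior estimates, so $p_\varepsilon$ converges pointwise for each $\varepsilon$. The bound on $\partial_\varepsilon^2p_\varepsilon$ then gives the convergence of $\dot p$.
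\end{proof}

By \eqref{eq:dom} and dominated convergence, the observations are differentiable in quadratic mean along $a+\varepsilon\eta$, $\eta\in\cS$, with score
\[
Z_\tau(\eta)=\sum_{i=1}^nZ_{t_{i-1},t_i}(\eta),\qquad Z_{s,s'}(\eta)=\frac{\dot p}{p}(X(s),X(s'))\quad(\beta=0).
\]
Given $X(s)=x$, the rescaled process
\begin{equation}\label{eq:scale}
Y(r)=\Delta^{-1/2}[X(s+r\Delta)-x],\qquad 0\le r\le1,
\end{equation}
has volatility $a$ and drift $\Delta^{1/2}f$, both evaluated at $(s+r\Delta,x+\Delta^{1/2}y)$. These form a bounded family. Thus $\E[Z_{s,s'}(\eta)^2\mid X(s)]\le C$ uniformly in $s<s'$.

\begin{definition}
The efficient information matrix $\FIM(\xi)$ of a randomised design is given by
\begin{equation}\label{eq:info}
c\T\FIM(\xi)c=\inf_{\eta\in\cS}\int\E\big[(c\T S_\tau-Z_\tau(\eta))^2\big]\,\xi(\dif\tau),\qquad c\in\R^m .
\end{equation}
For a fixed design we write $\FIM(\tau)$. For an information function $\Phi$ (non-negative, non-constant, concave, positively homogeneous and Loewner isotonic), the ultimate efficiency is $\ueff(\xi)=\Phi[\FIM(\xi)]/\Phi[\FIM_\infty]$.
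\end{definition}

With $\eta$ restricted to a line, \eqref{eq:info} is the Schur complement used by \citet{Lacko}. Conditional expectation is a contraction, so $\FIM(\xi)\preceq\FIM_\infty$, and adding sampling times cannot decrease $\FIM$.

\section{Information matrix of fixed designs}\label{sec:fixed}

\begin{definition}
Let $\cV(s,s')$ be the space of $C^1$ paths $\ell:[s,s']\to\R^d$ for which $\ell'(t)\cdot x+\ell(t)\cdot f(t,x)$ does not depend on $x$. If the columns of $\Lambda$ form a basis of $\cV(s,s')$, we call $\Lambda(t)\T X(t)$ the \emph{Ornstein-Uhlenbeck component} of $X$ on $[s,s']$. The drift is \emph{purely nonlinear} if $\cV(s,s')=\{0\}$ for all $s<s'$.
\end{definition}

Every such $\ell$ solves $\ell'=-\nabla f(t,0)\T\ell$. Hence $\dim\cV(s,s')\le d$, and $\Lambda(t)$ has full column rank. For affine drifts the dimension is $d$. Since $\ell(t)$ is orthogonal to all vectors $\partial_j\partial_kf(t,x)$, the drift is purely nonlinear if these vectors span $\R^d$ for a dense set of $t$. In particular, a scalar autonomous drift is either affine or purely nonlinear.

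By It\^o's formula the residual
\[
R_{s,s'}=\Lambda(s')\T X(s')-\Lambda(s)\T X(s)-\int_s^{s'}\Lambda(t)\T f(t,0)\dif t=\int_s^{s'}\Lambda\T\sigma\,\dif W
\]
has conditional mean zero under every volatility. Its conditional covariance is bounded above and below. We compare two closed spaces of square integrable functions of $(X(s),X(s'))$:
\begin{align*}
\cG(s,s')&=\{\alpha(X(s))+\gamma(X(s))\cdot R_{s,s'}:\ \alpha(X(s)),\gamma(X(s))\in L^2\},\\
\cN(s,s')&=\{\psi:\ \E[\psi Z_{s,s'}(\eta)]=0\ \text{for all}\ \eta\in C_c^\infty((s,s')\times\R^d)\}.
\end{align*}
Differentiating the conditional means of $1$ and $R_{s,s'}$ in $\varepsilon$ shows that $\cG(s,s')$ is orthogonal to $Z_{s,s'}(\eta)$ for every $\eta\in\cS$. So $\cG\subset\cN$, and our task is the reverse inclusion.

We use three published results. They apply to the volatilities considered below, which are uniformly elliptic and satisfy the bounds defining $\cS$ for at least two time derivatives. A \emph{forward solution} is a classical solution of $\partial_tv=L^*v$ on $[r,r']\times\R^d$.

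\begin{itemize}
\item[(H)] \emph{Harnack inequality} \citep{Cheng}. For $\varphi\ge0$,
\[
(P_{t,s'}\varphi(w))^2\le\e^{C|w-y|^2/(s'-t)}P_{t,s'}\varphi^2(y).
\]
The hypothesis is a lower bound for $\mathrm{Ric}_t-\nabla^tV_t-\frac12\partial_t\mathsf g_t$, where $L$ is written as the Laplacian of a complete metric $\mathsf g_t$ plus a vector field $V_t$. Here $\mathsf g_t=2a^{-1}$, and all three terms are bounded.
\item[(U)] \emph{Unique continuation} (\citealp{AV}; \citealp[Theorem 2]{EFV}). If $v$ is a forward solution and $v(r',\cdot)$ vanishes to infinite order at a point, then $v(r',\cdot)\equiv0$. The hypotheses are Lipschitz leading coefficients and bounded lower order coefficients.
\item[(B)] \emph{Backward uniqueness} \citep{WZ}. If $v$ is a forward solution with $|v|\le C\e^{C|x|^2}$ and $v(r',\cdot)\equiv0$, then $v\equiv0$. The hypotheses are those of (U) together with $|\nabla a|\le C/(1+|x|)$.
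\end{itemize}

\begin{lemma}\label{lem:bound}
Fix $\bar t<s'$. Let $u(t,\cdot)=P_{t,s'}\varphi$ and $H(t,\cdot)=P_{t,s'}\varphi^2$. If $t\le\bar t$ and $H(t,z)<\infty$, then $u$ is a classical solution of $(\partial_t+L)u=0$ on $[t,s')\times\R^d$, and
\[
|\partial_w^\alpha u(t',w)|\le C_\alpha\e^{C|z-w|^2}H(t,z)^{1/2}\qquad(t\le t'\le\bar t,\ w\in\R^d).
\]
The constants do not depend on $\varphi$, $t$ or $z$.
\end{lemma}

\begin{proof}
Let $t\le t'\le(\bar t+s')/2$. Since the coefficients are bounded, there is a constant $\varrho$ such that the process started at $(t,z)$ is within $\varrho$ of $z$ at time $t'$ with probability at least $\frac12$. By (H),
\[
H(t,z)=\int p(t,z;t',y)H(t',y)\dif y\ge\tfrac12\e^{-C(|z-w|+\varrho)^2}\big(P_{t',s'}|\varphi|(w)\big)^2 .
\]
This is the bound for $\alpha=0$. For bounded $\varphi$, interior estimates on the cylinder $[t',t'+(s'-\bar t)/2]\times\{|y-w|\le1\}$ give the other bounds. Truncations of a general $\varphi$ converge in $L^2(p(t,z;s',y)\dif y)$. By the same bounds, the corresponding solutions converge locally uniformly with all their space derivatives. As $\bar t$ may be increased, this holds on all of $[t,s')$.
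\end{proof}

We first prove $\cN=\cG$ for volatilities whose dependence on time has singularities of a high order. Put $\omega(x)=\e^{-|x|^2}$. Let $\eta_1,\ldots,\eta_J$ be a basis of the space of functions $\omega(x)(E_0+\sum_lx_lE_l)$ with symmetric matrices $E_0,\ldots,E_d$. Choose distinct points $t_{jk}$ such that $\{t_{jk}:k\ge1\}$ is dense in $(0,T)$ for each $j\le J$. For an integer $\nu\ge2$, let $\kappa_j$ be a function with
\[
\kappa_j^{(\nu)}(t)=\sum_{k\ge1}2^{-k}|t-t_{jk}| .
\]
This derivative is convex, and it fails to be differentiable exactly at the points $t_{jk}$, $k\ge1$.

\begin{proposition}\label{prop:rough}
Let $a=a_0+\epsilon\sum_j\kappa_j(t)\eta_j(x)$, where $a_0\in\cA$ and $\epsilon\ne0$ is so small that $a$ is uniformly elliptic. Then $\cN(s,s')=\cG(s,s')$ for all $0\le s<s'\le T$.
\end{proposition}

\begin{proof}
Let $\psi\in\cN(s,s')$ and let $\mu$ be the law of $X(s)$. Let $u_x$ and $H_x$ be the functions of Lemma~\ref{lem:bound} for $\varphi=\psi(x,\cdot)$. Then $\int H_x(s,x)\mu(\dif x)=\E\psi^2<\infty$. For a differential operator $A$ in the space variable, with coefficients smooth in $(t,x)$ and compactly supported in $x$, put
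\[
\br{A}(t)=\E\big[(Au_{X(s)})(t,X(t))\big],\qquad s<t<s'.
\]
By Lemma~\ref{lem:bound}, $|\br A(t)|\le C_A(\E\psi^2)^{1/2}$ locally uniformly in $t$.

\emph{Step 1: commutators.} Write $L=L_0+\epsilon\sum_j\kappa_jL_j$, where $L_0$ is the generator for $a_0$ and $L_j=\frac12\eta_j:\nabla^2$. We have $(\partial_t+L)(Au_x)=(\partial_tA+[L,A])u_x$. Dynkin's formula gives, at first in integrated form,
\begin{equation}\label{eq:bracket}
\br A'=\br{\partial_tA+[L_0,A]}+\epsilon\sum_j\kappa_j\br{[L_j,A]} .
\end{equation}
The operators on the right belong to the same class as $A$. Hence all the functions $\br A$ are continuous and, by induction, of class $C^{\nu+1}$.

Suppose that $\br A\equiv0$. Differentiating \eqref{eq:bracket} $\nu$ times shows that $\sum_j\kappa_j^{(\nu)}\br{[L_j,A]}$ is $C^1$. At $t_{jk}\in(s,s')$ the factor $\kappa_j^{(\nu)}$ has a corner and all other factors are differentiable, so $\br{[L_j,A]}(t_{jk})=0$. These points are dense. Therefore
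\begin{equation}\label{eq:closed}
\br A\equiv0\quad\Longrightarrow\quad\br{[L_j,A]}\equiv0\quad(j=1,\ldots,J).
\end{equation}

\emph{Step 2: operators of order at least two.} For $\eta\in C_c^\infty((s,s')\times\R^d)$ we have
\[
\E[\psi Z_{s,s'}(\eta)]=\frac12\int_s^{s'}\br{\eta:\nabla^2}(t)\,\dif t .
\]
For smooth compactly supported $\psi$ this is Duhamel's formula, and both sides are continuous in $\psi\in L^2$. Our $\psi$ makes the left side vanish. So $\br{\phi\,\partial_v^2}\equiv0$ for all $\phi\in C_c^\infty(\R^d)$ and all unit vectors $v$, where $\partial_v=v\cdot\nabla$.

Assume that $\br{\phi\,\partial_v^i}\equiv0$ for all $\phi$ and $2\le i\le k$. Put $y=v\cdot x$ and let $\zeta$ be $\omega$ or $y\omega$. Then $\zeta\partial_v^2$ is a linear combination of $L_1,\ldots,L_J$, and
\[
[\zeta\partial_v^2,\phi\,\partial_v^k]=(2\zeta\partial_v\phi-k\phi\,\partial_v\zeta)\,\partial_v^{k+1}+\sum_{i=2}^k\phi_i\partial_v^i
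\]
with some $\phi_i\in C_c^\infty$. By \eqref{eq:closed}, $\br{(2\zeta\partial_v\phi-k\phi\,\partial_v\zeta)\partial_v^{k+1}}\equiv0$. Apply this to the pairs $(\omega,y\phi)$ and $(y\omega,\phi)$ and subtract. The result is $(k+2)\br{\omega\phi\,\partial_v^{k+1}}\equiv0$, which completes the induction because $\omega>0$. By polarisation,
\begin{equation}\label{eq:jets}
\br{\phi\,\partial^\alpha}\equiv0\qquad(\phi\in C_c^\infty,\ |\alpha|\ge2).
\end{equation}

\emph{Step 3: separating the two space variables.} Fix $t'\in(s,s')$ and define
\[
F(t,z,w)=\int p(s,x;t,z)\,u_x(t',w)\,\mu(\dif x),\qquad s<t\le t'.
\]
Let $\delta>0$ and $t\ge s+2\delta$. Interior estimates bound $|\partial_z^\beta p(s,x;t,z)|$ by a constant times the integral of $p(s,x;r,y)$ over $t-\delta\le r\le t$, $|y-z|\le1$. We apply Lemma~\ref{lem:bound} at each such $(r,y)$, and then the Cauchy-Schwarz inequality:
\begin{align*}
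|\partial_z^\beta p(s,x;t,z)\,\partial_w^\alpha u_x(t',w)|
&\le C\e^{C|z-w|^2}\int_{t-\delta}^t\!\int p(s,x;r,y)H_x(r,y)^{1/2}\dif y\,\dif r\\
&\le C\e^{C|z-w|^2}H_x(s,x)^{1/2}.
\end{align*}
The constants depend on $\alpha,\beta,\delta$ and $t'$, and the last factor is $\mu$-integrable. Thus $F$ is smooth in $(z,w)$ and may be differentiated under the integral. For fixed $w$, each $\partial_w^\alpha F$ is a forward solution in $(t,z)$ on $[s+2\delta,t']$, bounded by $C\e^{C|z|^2}$.

Now $\br{\phi\,\partial^\alpha}(t')=\int\phi(z)(\partial_w^\alpha F)(t',z,z)\dif z$. By \eqref{eq:jets}, $\partial_w^\alpha F(t',\cdot,\cdot)$ vanishes on the diagonal $z=w$ whenever $|\alpha|\ge2$. The derivatives $\partial_{z_l}+\partial_{w_l}$ are tangent to the diagonal. By induction on $|\beta|$, every $\partial_z^\beta\partial_w^\alpha F(t',\cdot,\cdot)$ with $|\alpha|\ge2$ vanishes there as well.

Fix $w$ and $|\alpha|=2$. We have shown that at time $t'$ the forward solution $\partial_w^\alpha F(\cdot,\cdot,w)$ has a zero of infinite order at $z=w$. By (U) it vanishes for all $z$ at time $t'$. By (B) it vanishes for all $t\in(s,t']$.

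\emph{Step 4: conclusion.} Integration against $\chi\in C_c(\R^d)$ gives
\[
\int P_{s,t}\chi(x)\,\partial_w^\alpha u_x(t',w)\,\mu(\dif x)=0,\qquad s<t\le t'.
\]
The first factor is at most $C\exp\{-c\,\mathrm{dist}(x,\mathrm{supp}\chi)^2/(t-s)\}$ in modulus. The second is at most $C\e^{C|x-w|^2}H_x(s,x)^{1/2}$. Dominated convergence therefore applies as $t\downarrow s$, and it yields $\partial_w^\alpha u_x(t',w)=0$ for $\mu$-almost all $x$.

Let $(t',w)$ run through a countable dense set. For almost all $x$ we obtain $u_x(t,w)=c_x(t)+\ell_x(t)\cdot w$. The backward equation becomes $c_x'+\ell_x'\cdot w+\ell_x\cdot f(t,w)=0$, so $\ell_x=\Lambda\gamma(x)$ for some vector $\gamma(x)$. By It\^o's formula,
\[
u_{X(s)}(t,X(t))=u_{X(s)}(s,X(s))+\gamma(X(s))\cdot\int_s^t\Lambda\T\sigma\,\dif W .
\]
The left side is a martingale that converges to $\psi$ as $t\uparrow s'$. Hence $\psi\in\cG(s,s')$.
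\end{proof}

\begin{proposition}\label{prop:generic}
There is a dense $G_\delta$ set $\cA_*\subset\cA$, depending only on $f$, such that $\cN(s,s')=\cG(s,s')$ for all $a\in\cA_*$ and all $0\le s<s'\le T$.
\end{proposition}

\begin{proof}
First let $0<s<s'$ be rational and let $\varphi\in C_c(\R^{2d})$. Put
\[
D(a)=\inf\E_a\Big[\big(\varphi(X(s),X(s'))-\alpha(X(s))-\gamma(X(s))\cdot R_{s,s'}-Z_{s,s'}(\eta)\big)^2\Big],
\]
where $\alpha,\gamma\in C_c$ and $\eta\in C_c^\infty((s,s')\times\R^d)$. The equality $\cN(s,s')=\cG(s,s')$ holds if and only if $D(a)=0$ for all $\varphi$ in a countable uniformly dense set. By Lemma~\ref{lem:score}, each expectation is continuous under locally uniform convergence within bounded families. So $D$ is upper semicontinuous for this convergence, and the sets $\{D<1/k\}$ are open in $\cA$.

These sets are also dense. A basic neighbourhood of $a_0\in\cA$ restricts only time derivatives up to some order $\nu\ge2$. Take the volatility of Proposition~\ref{prop:rough} with this $\nu$ and a small $\epsilon$. It has $D=0$. Replace the $\kappa_j$ by smooth functions converging to them in $C^\nu$. The resulting volatilities eventually lie in the neighbourhood, and $D\to0$ along them. Let $\cA_*$ be the intersection of all these open dense sets. It is dense by Baire's theorem.

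Now let $a\in\cA_*$, let $s<s'$ be arbitrary and let $\psi\in\cN(s,s')$. For rational $s<r<r'<s'$ put $\psi_{r,r'}=\E[\psi\mid X(r),X(r')]$. If $\eta$ is supported in $(r,r')\times\R^d$, then $Z_{s,s'}(\eta)=\E[Z_{r,r'}(\eta)\mid X(s),X(s')]$. Hence $\psi_{r,r'}\in\cN(r,r')=\cG(r,r')$.

As $r\downarrow s$ and $r'\uparrow s'$, the spaces $\cV(r,r')$ decrease inside the solution space of one linear differential equation. So they eventually equal $\cV(s,s')$, and we may use one basis $\Lambda$ for all of them. Then $\psi_{r,r'}=\alpha_{r,r'}+\gamma_{r,r'}\cdot R_{r,r'}$, where the coefficients are functions of $X(r)$ and are bounded in $L^2$.

Approximating $\psi$ by bounded continuous functions shows that $\psi_{r,r'}\to\psi$ in $L^2$. Also $R_{r,r'}\to R_{s,s'}$ in $L^2$. Take weak limits $\alpha,\gamma$ of the coefficients along a subsequence. Testing against bounded random variables gives $\psi=\alpha+\gamma\cdot R_{s,s'}$. The limits are measurable with respect to $\{X(t):s\le t\le r\}$ for every $r>s$. By Blumenthal's zero-one law they are functions of $X(s)$.
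\end{proof}

\begin{theorem}\label{thm:fixed}
For every $a\in\cA_*$, every $n$ and every $\tau\in\cT_n$,
\begin{equation}\label{eq:formula}
\FIM(\tau)=\sum_{i=1}^n\E\big[D_i\T C_i^{-1}D_i\big],
\end{equation}
where, for a basis $\Lambda_i$ of $\cV(t_{i-1},t_i)$,
\[
D_i=\int_{t_{i-1}}^{t_i}\Lambda_i\T\,\E[\dot f\mid X(t_{i-1})]\,\dif t,\qquad
C_i=\int_{t_{i-1}}^{t_i}\Lambda_i\T\,\E[a\mid X(t_{i-1})]\,\Lambda_i\,\dif t .
\]
The $i$th term is zero if $\cV(t_{i-1},t_i)=\{0\}$. For every $a\in\cA$ the right side of \eqref{eq:formula} is a lower bound for $\FIM(\tau)$.
\end{theorem}

\begin{proof}
Let $\mathcal H_i$ consist of the square integrable functions of $(X(t_{i-1}),X(t_i))$ with zero mean given $X(t_{i-1})$. Let $\cG_i=\mathcal H_i\cap\cG(t_{i-1},t_i)$. The spaces $\mathcal H_i$ are mutually orthogonal, and their sum contains all the scores.

Every $Z_\tau(\eta)$ is orthogonal to $\bigoplus_i\cG_i$. If $a\in\cA_*$, then Proposition~\ref{prop:generic} shows that the scores of perturbations supported in the $i$th gap are dense in $\mathcal H_i\ominus\cG_i$. The residual of $S_\tau$ after projection onto the volatility scores is then its projection onto $\bigoplus_i\cG_i$. For other $a$ the residual is at least as large.

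By It\^o's isometry, $C_i$ is the conditional covariance matrix of $R_{t_{i-1},t_i}$, and $D_i$ is its conditional covariance with $S$. The projection is thus $\sum_iD_i\T C_i^{-1}R_{t_{i-1},t_i}$, whose covariance matrix is \eqref{eq:formula}.
\end{proof}

We do not know whether $\cA\setminus\cA_*$ can be taken empty. The second part of the next statement does not depend on this, since it applies to every neighbourhood of every volatility.

\begin{corollary}\label{cor:zero}
Let the drift be purely nonlinear.
\begin{itemize}
\item[(i)] If $a\in\cA_*$, then $\FIM(\xi)=0$ and $\ueff(\xi)=0$ for every finitely supported $\xi$ and every $\Phi$.
\item[(ii)] Let $N$ subjects be observed at the times of a fixed design $\tau$. For every neighbourhood $\Theta_0$ of $\theta^*$, every non-empty open $\mathcal U\subset\cA$ and every unit vector $c$,
\[
\lim_{N\to\infty}N\,\inf_{\hat\theta}\ \sup_{\theta\in\Theta_0,\,a\in\mathcal U}\E_{\theta,a}\big[(c\T\hat\theta-c\T\theta)^2\big]=\infty .
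\]
\end{itemize}
\end{corollary}

\begin{proof}
For (i), apply Theorem~\ref{thm:fixed} to the union of the schedules in the support of $\xi$.

For (ii), take $a\in\mathcal U\cap\cA_*$ and any $\lambda>0$. Choose $\eta$ with $\E[(c\T S_\tau-Z_\tau(\eta))^2]\le\lambda^{-2}$, and put $h=\lambda N^{-1/2}$. Compare the models $(\theta^*+hc,a)$ and $(\theta^*,a+h\eta)$. By differentiability in quadratic mean, the square roots of their densities for one subject are at squared $L^2$ distance at most $(1+o(1))/(4N)$. The total variation distance for $N$ subjects is then at most $\frac12+o(1)$. Le Cam's two-point inequality bounds the larger of the two risks below by $(1+o(1))\lambda^2/(16N)$, and $\lambda$ was arbitrary.
\end{proof}

The set $\mathcal U$ may confine any finite number of derivatives of $a$ to arbitrarily narrow bands. Prior knowledge of this kind therefore does not restore the parametric rate.

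\section{Ultimate efficiency of randomised designs}\label{sec:random}

In this section $a\in\cA$ is arbitrary, and the drift may or may not be purely nonlinear. Let $g_1,\ldots,g_m$ be the columns of $g=a^{-1}\dot f$, with Jacobian matrices $\nabla g_j$. Define a continuous non-negative definite matrix function $K$ by
\[
K_{jl}(t)=\tfrac12\,\E\big[(\sigma\nabla g_j\,\sigma):(\sigma\nabla g_l\,\sigma)\big],
\]
with all functions evaluated at $(t,X(t))$.

\begin{theorem}\label{thm:one}
Let $\xi$ use the fixed times $0=s_0<s_1<\cdots<s_{n-q}=T$ together with $q\ge1$ independent times $U_1,\ldots,U_q$, uniform on $(0,T)$. Put $\Delta_i=s_i-s_{i-1}$ and $\bar\Delta=\max_i\Delta_i$. Then
\[
\FIM_\infty-\FIM(\xi)\preceq\sum_i\Delta_i^2K(s_{i-1})+C\big(\bar\Delta^{3/2}+\bar\Delta/q\big)I_m ,
\]
where $C$ does not depend on the design. In particular, $n-1$ equidistant times and one random time give $\ueff(\xi)=1-O(1/n)$ for every $\Phi$.
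\end{theorem}

\begin{proof}
For $s_{i-1}\le t<s_i$, let $\bar g(t)$ and $\bar f(t)$ be the values of $g$ and $f$ at $(s_{i-1},X(s_{i-1}))$. Consider the statistic
\begin{equation}\label{eq:psi}
\psi=\int_0^T\bar g(t)\T\big[\dif X(t)-\bar f(t)\dif t\big]-\frac Tq\sum_{j=1}^q\bar g(U_j)\T\big[f(U_j,X(U_j))-\bar f(U_j)\big].
\end{equation}
The integral is a finite sum over the fixed times, so $\psi$ is a function of the data. Averaging over the $U_j$ with the trajectory held fixed gives
\[
\Psi=\E[\psi\mid X]=\int_0^T\bar g(t)\T\big[\dif X(t)-f(t,X(t))\dif t\big].
\]
With the function $g$ kept fixed, $\Psi$ has mean zero under each volatility $a+\varepsilon\eta$. Differentiating in $\varepsilon$ shows that $\psi$ is orthogonal to every volatility score. The derivative commutes with the integral over $\xi$ because the second moments of $\psi$ and of the scores are bounded uniformly in $\tau$ and small $\varepsilon$.

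Let $\E$ now include the average over $\xi$. For all $c$ and $\eta$,
\begin{align*}
\E[(c\T S_\tau-Z_\tau(\eta))^2]&\ge2\E[c\T\psi\;c\T S]-\E[(c\T\psi)^2]\\
&=c\T\FIM_\infty c-\E[(c\T S-c\T\psi)^2].
\end{align*}
Hence $\FIM_\infty-\FIM(\xi)\preceq\Var(S-\Psi)+\Var(\psi-\Psi)$. The $U_j$ are independent, so
\[
\E|\psi-\Psi|^2\le\frac Tq\int_0^T\E\big|\bar g(t)\T[f(t,X(t))-\bar f(t)]\big|^2\dif t\le C\bar\Delta/q .
\]
Next, $S-\Psi=\int_0^T(g-\bar g)\T\sigma\,\dif W$. It\^o's formula gives, in every $L^p$,
\[
g_j(t,X(t))-g_j(s,X(s))=(\nabla g_j\,\sigma)(s,X(s))[W(t)-W(s)]+O(t-s).
\]
By the isometry, the $i$th gap contributes $\Delta_i^2K(s_{i-1})+O(\Delta_i^{5/2})$ to $\Var(S-\Psi)$. This proves the bound. The last claim follows because the concave function $\Phi$ is Lipschitz near $\FIM_\infty$.
\end{proof}

Replacing $f$ by $f_\theta$ turns \eqref{eq:psi} into an estimating function that needs no transition densities. Its weights $g$ can be computed from a guess at $(\theta,a)$. It remains exactly unbiased when the guess is wrong, and even when the volatility is an arbitrary bounded adapted process.

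For the converse bound we need the scores of a short gap. Fix $c\in\R^m$ and $\eta\in\cS$. Put $G=\sigma\nabla(gc)\sigma$ and $\tilde\eta=\sigma^{-1}\eta\sigma^{-1}$, and let $G^+$ and $G^-$ be the symmetric and antisymmetric parts of $G$.

\begin{lemma}\label{lem:short}
Let $S^\circ=\int_s^{s+\Delta}(gc)\cdot\sigma\,\dif W$, $\hat S^\circ=\E[S^\circ\mid X(s),X(s+\Delta)]$ and $Z=Z_{s,s+\Delta}(\eta)$. As $\Delta\to0$, uniformly in $s$,
\begin{align*}
\Delta^{-2}\,\E[(S^\circ-\hat S^\circ)^2]&=\tfrac12\E|G^-|^2+o(1),\\
\Delta^{-1}\,\E[S^\circ Z]&=\tfrac12\E[G^+:\tilde\eta]+o(1),\\
\E[Z^2]&=\tfrac12\E|\tilde\eta|^2+o(1),
\end{align*}
with the matrices evaluated at $(s,X(s))$.
\end{lemma}

\begin{proof}
Condition on $X(s)=x$, and let $(s,x)$ converge while $\Delta\to0$. Write
\[
S^\circ=g(s,x)c\cdot V+\Delta\,\Sigma,\qquad V=\int_s^{s+\Delta}\sigma\,\dif W .
\]
The vector $V$ differs from $X(s+\Delta)-x-\Delta f(s,x)$ by $O(\Delta^{3/2})$ in $L^2$, so it does not affect the first limit. Differentiating the identity $\E X(s+\Delta)=x+\int_s^{s+\Delta}\E f\,\dif t$ along $a+\varepsilon\eta$ gives
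\[
\E[X(s+\Delta)Z]=\int_s^{s+\Delta}\E\big[(f(t,X(t))-f(t,x))Z_{s,t}(\eta)\big]\dif t=O(\Delta^{3/2}).
\]
So $V$ does not affect the second limit either.

The variable $\Sigma$ is the Girsanov score of the process \eqref{eq:scale} for the drift perturbation $\beta=\Delta^{-1/2}a\,[g-g(s,x)]c$. This perturbation has linear growth uniformly along the sequence. It converges locally uniformly, with all $y$-derivatives, to $a\nabla(gc)\,y$ with the matrices frozen at $(s,x)$. A smooth cut-off of $\beta$ outside a large ball changes $\Sigma$ by a uniformly small amount in $L^2$. By Lemma~\ref{lem:score}, the second moments of the pair $(\E[\Sigma\mid Y(1)],Z)$ thus converge to those of the limit model $Y=\sigma W$. By the isometry, so does $\E[\Sigma^2]$.

In the limit model,
\[
\Sigma=\tfrac12\big[W(1)\T G^+W(1)-\tr G^+\big]+\int_0^1G^-W\cdot\dif W,\qquad
Z=\tfrac12\big[W(1)\T\tilde\eta\,W(1)-\tr\,\tilde\eta\big].
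\]
The stochastic integral has variance $\frac12|G^-|^2$. It changes sign when $W(r)$ is replaced by $W(1)-W(1-r)$, so its mean given $W(1)$ is zero. This gives the three limits conditionally on $X(s)$.

The normalised conditional moments are bounded by a polynomial in $x$, and $X$ has continuous paths. We may therefore take expectations along any convergent sequence of starting times. The limits are continuous in $s$, which gives uniformity.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $\Phi$ be differentiable at $\FIM_\infty$ with gradient $Q$, and put $k(t)=\tr[QK(t)]$. With the supremum over all randomised designs on $\cT_n$,
\[
\lim_{n\to\infty}n\Big(1-\sup_\xi\ueff(\xi)\Big)=\frac1{\Phi[\FIM_\infty]}\Big(\int_0^T\sqrt{k(t)}\,\dif t\Big)^2 .
\]
If $k>0$ on $[0,T]$, the limit is attained by the designs of Theorem~\ref{thm:one} with $q\to\infty$, $q/n\to0$, and fixed times at equally spaced quantiles of the density proportional to $\sqrt k$.
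\end{theorem}

\begin{proof}
Put $z=\int_0^T\sqrt k\,\dif t$. Take quantiles of a positive continuous density $\pi$, and let $q\to\infty$ with $q=o(n)$. Theorem~\ref{thm:one} gives
\[
\Phi[\FIM_\infty]-\Phi[\FIM(\xi)]\le\frac1n\int_0^T\frac k\pi\,\dif t+o(1/n).
\]
The infimum of the integral over $\pi$ is $z^2$, and it is attained at $\pi=\sqrt k/z$ if $k>0$.

For the lower bound on the loss, concavity gives
\[
\Phi[\FIM_\infty]-\Phi[\FIM(\xi)]\ge\tr[Q(\FIM_\infty-\FIM(\xi))].
\]
By isotonicity, $Q=\sum_jc_jc_j\T$ for some vectors $c_j$. Let $G_j$ be the matrix $G$ for $c=c_j$, so that $k=\frac12\sum_j\E|G_j|^2$. Add $\lceil\sqrt n\,\rceil$ equidistant points, including $T$, to every schedule. This cannot decrease the information. Each schedule now has at most $n+\sqrt n+1$ gaps, all of length at most $T/\sqrt n$.

Choose a smooth $\lambda(t)\ge0$ with $\lambda^2k\le1$, and $\chi\in C_c^\infty(\R^d)$ with $0\le\chi\le1$. Put $h=z/n$. In \eqref{eq:info} with $c=c_j$ we use the perturbation $h\eta^j$, where $\eta^j=\lambda\chi\,\sigma G_j^+\sigma\in\cS$. It is admissible because it does not depend on $\tau$. Contributions of different gaps are orthogonal, so
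\[
\tr[Q(\FIM_\infty-\FIM(\xi))]\ge\int\sum_{\text{gaps}}\sum_j\Big\{\E[(S_j^\circ-\hat S_j^\circ)^2]+2h\E[S_j^\circ Z_j]-h^2\E[Z_j^2]\Big\}\xi(\dif\tau),
\]
in the notation of Lemma~\ref{lem:short} for $(c_j,\eta^j)$.

The first term in braces is $\Delta^2$ times a non-negative number. We bound it using $\Delta^2\ge2h\lambda\Delta-h^2\lambda^2$, and then apply Lemma~\ref{lem:short} to all three terms. A gap $(s,s+\Delta)$ contributes at least
\[
2h\Delta\lambda(s)k_\chi(s)-h^2\lambda(s)^2k(s)-o(h\Delta+h^2),\qquad k_\chi=\tfrac12\sum_j\E[\chi|G_j|^2].
\]
Summing over the gaps and using $\lambda^2k\le1$, we get, uniformly in $\xi$,
\[
n\,\tr[Q(\FIM_\infty-\FIM(\xi))]\ge2z\int_0^T\lambda k_\chi\,\dif t-z^2-o(1).
\]
Finally let $\chi\uparrow1$ and choose $\lambda$ so that $\int\lambda k\,\dif t$ approaches $z$. The bound tends to $z^2$.
\end{proof}

\section{Example: Gompertz growth with time-varying noise}\label{sec:gompertz}

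\citet{Lacko} computed ultimate efficiencies of equidistant designs for the tumour growth model
\[
\dif Y(t)=[\rho Y(t)-\delta Y(t)\ln Y(t)]\dif t+\sqrt{v}\,Y(t)\dif W(t),\qquad Y(0)=Y_0>0\ \text{known},
\]
with a constant $v$. We let $v=v(t)$ be any measurable function with $|v-v_0|\le\epsilon$, where $0<\epsilon<v_0$. The process $X=\ln Y$ satisfies a linear equation, but its drift $\rho-\frac12v(t)-\delta X$ contains the volatility. The drift that is specified independently of $v$ is that of $Y$, and it is not affine.

The coefficients of $Y$ do not satisfy our standing assumptions, so we argue directly. The conclusion is stronger than zero information. We take $\delta>0$ as known, which only strengthens the negative statements.

\begin{proposition}\label{prop:gompertz}
\begin{itemize}
\item[(i)] Let $\Delta=\min_i(t_i-t_{i-1})$ and $y_1=\e^{-\delta\Delta}$. An admissible $v$ for which $(\rho+h,v)$ and $(\rho,v_0)$ give the same law of the observations exists if and only if
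\[
|h|\le h_*(\Delta):=\frac{\epsilon\,(1-y_1)}{2\big(1+y_1+\sqrt{2+2y_1^2}\big)} .
\]
\item[(ii)] Let $\rho$ range over a compact interval of positive length, and let at most $M$ measurements be made in total. If all subjects share one fixed schedule, the minimax mean squared error for $\rho$, optimised over the schedule and the number of subjects, is of exact order $M^{-2/3}$. A randomised two-point design achieves $O(M^{-1})$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Given $X(t_{i-1})=x$, the variable $X(t_i)$ is normal with mean and variance
\[
\e^{-\delta(t_i-t_{i-1})}x+\int_{t_{i-1}}^{t_i}\e^{-\delta(t_i-t)}\big[\rho-\tfrac12v(t)\big]\dif t,\qquad
\int_{t_{i-1}}^{t_i}\e^{-2\delta(t_i-t)}v(t)\dif t .
\]
Put $\eta=v-v_0$ and substitute $y=\e^{-\delta(t_i-t)}$. On a gap of length $\Delta$ the two transition laws agree if and only if
\[
\int_{y_1}^1\eta\,\dif y=2h(1-y_1),\qquad\int_{y_1}^1\eta\,y\,\dif y=0 .
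\]
Let $y_0=[(1+y_1^2)/2]^{1/2}$. Under the second condition,
\[
\Big|\int\eta\,\dif y\Big|=\Big|\int\eta\,(1-y/y_0)\dif y\Big|\le\epsilon\int|1-y/y_0|\dif y=\epsilon(2y_0-1-y_1).
\]
The function $\epsilon\,\mathrm{sign}(y_0-y)$ satisfies the second condition and attains the bound, and its multiples give all smaller values. Hence the gap can be matched exactly when $|h|\le h_*(\Delta)$. The function $h_*$ is increasing, so the shortest gap decides.

(ii) For the lower bound take an interior $\rho$ and $h=cM^{-1/3}$. On each gap with $h_*(\Delta_i)\ge h$, choose $v$ as in (i), and keep $v=v_0$ on the other gaps. Since $h_*(\Delta)\ge\epsilon(1-\e^{-\delta\Delta})/8$, those other gaps have $\Delta_i\le Ch$. By Girsanov's theorem each of them contributes at most $h^2\Delta_i/(2v_0)\le Ch^3$ to the Kullback-Leibler divergence. The total divergence is at most $CMh^3=Cc^3$. For small $c$ the two-point inequality bounds the risk below by a multiple of $h^2$.

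For the upper bound take $n$ equidistant points, $\Delta=T/n$. Average over the subjects the statistic
\[
\frac1T\sum_{i=1}^n\Big[\frac{Y(t_i)}{Y(t_{i-1})}-1+\delta\Delta\ln Y(t_{i-1})\Big].
\]
By the normal transition law above, each summand has conditional mean $\rho\Delta+O(\Delta^2)$ and conditional variance $O(\Delta)$. These bounds hold in every $L^p$, uniformly in $\rho$ and $v$. The mean squared error is thus $O(n^{-2}+N^{-1})$. This is $O(M^{-2/3})$ for $n\asymp M^{1/3}$ and $N\asymp M^{2/3}$.

Finally, observe each subject at $T$ and at an independent uniform time $U$. For every $v$,
\[
\E\big[Y(T)-Y_0+T\delta\,Y(U)\ln Y(U)\big]=\rho\,T\,\E[Y(U)].
\]
The variables involved have uniformly bounded variances, and $\E[Y(U)]$ is bounded away from zero. The ratio of the corresponding sample means, projected onto the parameter interval, has mean squared error $O(1/N)=O(1/M)$.
\end{proof}

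Thus no fixed design identifies the growth rate once the noise level may vary in time, however slightly. With $n$ equidistant points the ambiguity in $\rho$ is asymptotically $\pm\epsilon\delta T/(8n)$, whatever the number of patients. Two measurements per patient remove it, provided that one of them is taken at a random time.

\end{document}
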